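\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\journal{}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\gap}{\mathcal D}
\newcommand{\CC}{\mathsf C}
\newcommand{\cc}{\mathsf c}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}

\newcounter{alg}
\newenvironment{algo}[1]
{\par\medskip\noindent\begin{minipage}{\linewidth}\refstepcounter{alg}%
\hrule\medskip\noindent\textbf{Algorithm \thealg. #1}\par\medskip}
{\medskip\hrule\end{minipage}\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Reinforcement learning for scalar-state constrained linear--quadratic control with unobserved random coefficients}
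\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider episodic learning of a finite-horizon stochastic linear--quadratic problem with a scalar state. The feedback gains of the $n$ controls are nonnegative and sum to at most one. The coefficients are bounded exogenous random processes. They are unobserved, have unknown law, and need not be Markovian or continuous. The learner receives an arbitrary finite class $\Pi$ of gain policies driven by an observed signal. After $N$ episodes with feasible actions, it can select a policy whose expected cost exceeds the least cost in $\Pi$ by at most
\[
\max_{r\ge1}\ \frac{\CC^r}{\sqrt{r!}}\,\min\Big\{1,\sqrt{n^r\log|\Pi|/N}\Big\},
\]
where $\CC$ depends only on the horizon and the coefficient bound. If the signal is decoupled from the driving noise, the same quantity bounds the regret per episode, which gives regret $O(\sqrt{N\log|\Pi|})$ for fixed $n$. A worst-case lower bound for policy selection has the same form, apart from the value of $\CC$ and the logarithm. Thus no sample bound for selection is jointly polynomial in $n$, $\log|\Pi|$ and the inverse accuracy. Under a curvature condition, this obstruction disappears if the approximation error of $\Pi$ may be multiplied by a constant. A time-weighted policy gradient without a critic then has statistical error $O(\sqrt{n\log|\Pi|/N})$.
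\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When the state of a stochastic linear--quadratic (LQ) problem is scalar, a cone constraint on the control preserves homogeneity. \citet{HuZhou2005} used this to solve the problem with random coefficients. On each half-line the optimal control is the absolute state times a gain process, which is obtained from a backward stochastic equation. \citet{WuEtAl2020} treated linear constraints that scale with the state. Applying these results requires the joint law of the coefficients and the noise.

Reinforcement learning (RL) aims to remove that requirement. \citet{WuEtAl2026} studied nonnegative controls with unknown deterministic coefficients. They randomize the action with a covariance proportional to the squared state and constrain only its mean. Exploration can then shift the optimal mean, and they give a compatibility condition that prevents the shift. Their actor--critic schemes are assessed numerically. Their motivation is that realistic models are difficult both to specify and to estimate. This raises a basic question. What can be learned, and at what price, if no model of the coefficients is specified at all?

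We answer this question for bounded exogenous coefficient processes that the learner never observes. The observed state is then not Markovian, so a critic defined on it has no Bellman equation to solve. Importance sampling over action sequences needs no Markov property, but its variance can grow exponentially with the number of decisions, which is unbounded in continuous time. We rely instead on two features emphasized by \citet{WuEtAl2026}. Actions proportional to the state keep it on its initial half-line, and an action enters the second-moment dynamics and the cost through polynomials of degree two. It follows that the cost of a policy is a rapidly convergent series, each term of which involves only a few actions at a time.

Our results concern a scalar state, a finite horizon, gains in the unit simplex of $\mathbb R_+^n$, and a finite class $\Pi$ of gains driven by an exogenous signal. The class need not contain an optimal control. Constants depend on the horizon and the coefficient bound.
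\begin{enumerate}
\item \textbf{Evaluation and selection without a model.}
One fixed law of feasible actions suffices to estimate all costs in $\Pi$ at the rate displayed in the abstract. No compatibility condition is needed, and the exploration level does not have to vanish (Theorem~\ref{thm:select}).
\item \textbf{Square-root regret against any finite class.}
If the signal is decoupled from the Brownian motion, this rate also bounds the regret per episode, even when the environment changes between episodes (Theorem~\ref{thm:regret}).
\item \textbf{The price of many controls.}
For policy selection the rate is optimal in the worst case, up to the constant in its base and the factor $\log|\Pi|$. The exponent of $n$ in the sample size at accuracy $\varepsilon$ is $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Exploring outside the constraint set does not reduce it (Theorem~\ref{thm:lower}).
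\item \textbf{Linear dependence on $n$ up to a constant factor.}
Under a curvature condition, $O(n\varepsilon^{-2}\log|\Pi|)$ episodes give a policy whose excess cost is at most $\varepsilon$ plus a constant times that of the best member of $\Pi$. The statistical term in the corresponding regret bound is optimal up to logarithms (Theorem~\ref{thm:factor} and Proposition~\ref{prop:lower}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:problem} sets up the control and learning problems, and Section~\ref{sec:main} states the results. The learning methods are constructed in Section~\ref{sec:learning}. Section~\ref{sec:conclusion} lists what remains open. The appendices contain the longer estimates and the lower bounds.

\subsection{Related literature}
\label{sec:related}

Randomized policies and policy gradients in continuous time were developed by \citet{WangEtAl2020} and \citet{JiaZhou2022}. Their implementation on a time grid is analyzed by \citet{JiaOuyangZhang2025}. The closest regret bound is due to \citet{HuangJiaZhou2025}. They obtain order $N^{3/4}$, up to logarithms, for an unconstrained scalar-state problem with constant coefficients and no running control cost. Logarithmic and square-root bounds are known for parametric models with uncontrolled diffusion \citep{BaseiEtAl2022,SzpruchEtAl2024,BlanchetEtAl2026}. All these regret bounds use a Markov model with an observed state.

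Competing with a policy class without further modeling assumptions is called agnostic RL. General upper bounds are exponential in the number of decisions \citep{KearnsEtAl1999}, and exponential lower bounds persist even with simulator access \citep{JiaEtAl2023,KrishnamurthyEtAl2025}. Exogenous inputs can be replayed under other policies when they are observed \citep{SinclairEtAl2023}. Here only their effect under the executed control is seen.

Several ingredients of our proofs are borrowed. Algorithm~\ref{alg:follow} combines the exponential weights and optimistic correction of \citet{AuerEtAl2002} with the least-squares estimators of \citet{DaniEtAl2007} and \citet{SwaminathanEtAl2017}. Estimating a counterfactual through low-order interactions is familiar in causal inference \citep{CortezEtAl2023}. Algorithm~\ref{alg:gradient} uses policy mixtures and a performance-difference identity as in \citet{KakadeLangford2002}. Its update is a variant of the product rule of \citet{CesaBianchiEtAl2007} and \citet{GaillardEtAl2014}. Exponential time weights and bounded-mean-oscillation estimates are standard tools for backward equations \citep{ElKarouiEtAl1997,Kazamaki1994}.

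\section{Problem Formulation}
\label{sec:problem}

\subsection{Notation}

We use the following conventions.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\gamma$ is the $L^\gamma(\PP)$ norm.
\item $n\ge2$ is the number of controls, $\ee_1,\dots,\ee_n$ is the standard basis, and $\ee_0=0$.
\item $\K=\{k\in\mathbb R_+^n:\sum_jk_j\le1\}$. For $k\in\K$ we put $k_0=1-\sum_{j\ge1}k_j$. This coordinate is not counted in $\|k\|$.
\item $\CC$ and $\cc$ denote positive constants that depend only on the horizon $T$ and the bound $\kappa\ge1$ below. They may change from line to line.
\end{itemize}

\subsection{Constrained stochastic LQ problem with random coefficients}

Let $\mathbb F=(\F_t)_{t\le T}$ be a filtration satisfying the usual conditions, and let $W$ be an $\mathbb F$-Brownian motion of any finite dimension. The filtration may be larger than that of $W$. The state and the realized cost are
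\begin{gather*}
dX_t=(A_tX_t+B_t^\top u_t)\,dt+(X_tC_t^\top+u_t^\top D_t)\,dW_t,\qquad X_0=1,\\
\int_0^T\big(u_t^\top R_tu_t+2X_tS_t^\top u_t+q_tX_t^2\big)\,dt+GX_T^2 .
\end{gather*}
The coefficients are $\mathbb F$-progressive, $R$ is symmetric, and $G$ is $\F_T$-measurable. None of them is affected by the control.

Controls have the form $u_t=|X_t|k_t$ with a gain $k_t\in\K$, so the state stays positive. Other nonzero initial states reduce to this case by scaling and by changing the signs of $B,D,S$. Any fixed bound on nonnegative gains reduces to $\K$ by rescaling the controls. Set
\begin{align*}
\mu_t(k)&=A_t+B_t^\top k,&\sigma_t(k)&=C_t+D_t^\top k,\\
\nu_t(k)&=2\mu_t(k)+\|\sigma_t(k)\|^2,&L_t(k)&=k^\top R_tk+2S_t^\top k+q_t .
\end{align*}
With $M=X^2$, the dynamics and the expected cost become
\begin{equation}
\begin{gathered}
dM_t=M_t\big[\nu_t(k_t)\,dt+2\sigma_t(k_t)^\top dW_t\big],\\
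J(k)=\E\Big[\int_0^TM_tL_t(k_t)\,dt+GM_T\Big].
\end{gathered}
\label{eq:M}
\end{equation}
Let $J^*$ be the infimum of $J$ over all $\mathbb F$-progressive $\K$-valued gains. It is the optimal cost under full information.

\begin{assumption}[Boundedness]
\label{ass:bound}
For all $t$ and $k\in\K$, we have $|\mu_t(k)|\le\kappa$, $\|\sigma_t(k)\|\le\kappa$, $0\le L_t(k)\le\kappa$ and $0\le G\le\kappa$.
\end{assumption}

This assumption bounds every moment of $\sup_tM_t$ uniformly in the gain and in $n$. In particular, $0\le J\le\CC$.

\subsection{Policies and learners}

Let $Y$ be an $\mathbb F$-progressive signal, also unaffected by the control. An \emph{environment} consists of the filtered space, $W$, $Y$, the coefficients and $G$. A \emph{policy} $\pi$ is a progressively measurable functional of the signal, giving the gain $K_t^\pi=\pi(t,Y_{[0,t]})\in\K$. We write $J(\pi)=J(K^\pi)$. If there is no signal, policies are deterministic gain schedules, as in \citet{WuEtAl2026}.

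The learner knows $\kappa,T,n$, the number $N$ of episodes, and a finite policy class $\Pi$ with $|\Pi|\ge2$. Unless stated otherwise, episodes are independent copies of one environment. The learner observes the paths of $Y$, $X$ and the accumulated running cost, and then the terminal cost. It chooses a finite time grid, which may be arbitrarily fine. At each grid point it uses its data and private randomness to choose the functional of $Y$ that gives the gain on the next cell.

A learner is \emph{feasible} if all its executed gains lie in $\K$. In the lower bounds we allow any $\mathbb R^n$-valued gains with bounded paths, including Gaussian exploration.

Each of the next two assumptions is used for one upper bound only.

\begin{assumption}[Decoupled signal]
\label{ass:signal}
The process $W$ remains a Brownian motion in the filtration $(\F_t\vee\sigma(Y_{[0,T]}))_{t\le T}$.
\end{assumption}

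This holds if there is no signal, or if the signal is revealed at time zero. It also holds if $\mathbb F$ is generated by $W$ and an independent process of which $Y$ is a function, such as a regime process. The coefficients may still depend on the past of $W$ in any way.

\begin{assumption}[Curvature]
\label{ass:curv}
We have $R\succeq0$, and one of the following holds throughout $[0,T]$:
\begin{enumerate}
\item[(a)] $I_n+BB^\top+DD^\top\preceq\kappa R$;
\item[(b)] $I_n+BB^\top\preceq\kappa DD^\top$ and $G\ge1/\kappa$.
\end{enumerate}
\end{assumption}

These are quantitative forms of the standard and singular cases of \citet{HuZhou2005}.

\section{Main Results}
\label{sec:main}

Throughout, let
\begin{equation}
s=\frac{\log|\Pi|}{N},\qquad
\Phi_a(n,s)=\max_{r\ge1}\ \frac{a^r}{\sqrt{r!}}\,\min\big\{1,\sqrt{n^rs}\big\},
\label{eq:Phi}
\end{equation}
where $r$ ranges over the integers. Since $(a^2n)^r/r!\le e^{a^2n}$,
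\begin{equation}
\Phi_a(n,s)\le e^{a^2n/2}\sqrt s .
\label{eq:root}
\end{equation}

\subsection{Competing with the best policy in a class}

\begin{theorem}[Evaluation and selection]
\label{thm:select}
Under Assumption~\ref{ass:bound}, there is a feasible learner whose gains do not depend on the data and whose estimates satisfy
\[
\E\max_{\pi\in\Pi}\big|\widehat J(\pi)-J(\pi)\big|\le\Phi_{\CC}(n,s).
\]
Hence a minimizer $\hat\pi$ of $\widehat J$ satisfies $\E J(\hat\pi)-\min_\Pi J\le2\Phi_{\CC}(n,s)$.
\end{theorem}

\begin{theorem}[Regret]
\label{thm:regret}
Let the episodes be independent, with possibly different environments, each satisfying Assumptions~\ref{ass:bound} and~\ref{ass:signal}. Let $J_m$ be the cost functional of episode $m$. There is a learner that follows one policy $\pi_m\in\Pi$ throughout episode $m$ and satisfies
\[
\E\sum_{m=1}^NJ_m(\pi_m)-\min_{\pi\in\Pi}\sum_{m=1}^NJ_m(\pi)\le N\,\Phi_{\CC}(n,s).
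\]
In particular, its regret is at most $e^{\CC n}\sqrt{N\log|\Pi|}$.
\end{theorem}

Theorem~\ref{thm:regret} is proved in Section~\ref{sec:follow} and Theorem~\ref{thm:select} in Section~\ref{sec:probe}. Neither uses convexity of the cost or nondegeneracy of the noise.

\subsection{Optimality of the rate}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $T=1$ and $\kappa=2$. For all $n\ge2$ and $r\ge1$ there is a class $\Pi$ of $n^r$ deterministic gain schedules with the following property. For every $N$ and every learner, feasible or not, that returns some $\hat\pi\in\Pi$, there is an environment satisfying Assumptions~\ref{ass:bound}--\ref{ass:curv} in which
\[
\E J(\hat\pi)-\min_\Pi J\ \ge\ \frac{\cc^r}{\sqrt{r!}}\,\min\big\{1,\sqrt{n^r/N}\big\}.
\]
Here $\cc\in(0,1)$ is an absolute constant.
\end{theorem}

\begin{proof}
The construction is in \ref{app:lower}.
\end{proof}

The right-hand side decreases in $r$ once $n^r\ge N$. Thus some class with $|\Pi|\le nN$ forces an error of at least $\Phi_{\cc}(n,1/N)$. Simultaneous evaluation has at least half this error. A learner that follows members of $\Pi$ has at least this regret per episode, because it could return the policy of a random episode.

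The two bounds determine the exponent of $n$. Put
\[
r_\varepsilon=\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .
\]
For any fixed $a>0$, Stirling's formula shows that $a^r/\sqrt{r!}$ falls below $\varepsilon$ at $r=(1+o(1))r_\varepsilon$ as $\varepsilon\to0$. So $n^{(1+o(1))r_\varepsilon}\varepsilon^{-2}\log|\Pi|$ episodes suffice for accuracy $\varepsilon$. On the other hand, $n^{(1-o(1))r_\varepsilon}$ episodes are necessary for a class with $\log|\Pi|=O(r_\varepsilon\log n)$. No polynomial in $n$, $1/\varepsilon$ and $\log|\Pi|$ can therefore bound the sample size.

\subsection{Learning up to a constant factor}

The environments of Theorem~\ref{thm:lower} satisfy the curvature condition. Under that same condition, a constant factor on the approximation error removes the superpolynomial dependence.

\begin{theorem}[Constant-factor oracle inequality]
\label{thm:factor}
Suppose Assumptions~\ref{ass:bound} and~\ref{ass:curv} hold, and let $\omega=\min_\Pi J-J^*$. There is a feasible learner, which does not know $\omega$, whose expected total cost is at most
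\[
NJ^*+\CC\Big(N\omega+\sqrt{nN\log|\Pi|}\Big).
\]
It returns a policy $\hat\pi\in\Pi$ with $\E J(\hat\pi)-J^*\le\CC\big(\omega+\sqrt{ns}\big)$.
\end{theorem}

The proof is in Section~\ref{sec:gradient}. The last term of the total cost is sharp up to logarithms, even for learners that violate the constraint.

\begin{proposition}
\label{prop:lower}
Let $T=1$, $\kappa=2$, $d\ge1$ and $N\ge8nd$. There is a class with $|\Pi|=(n+1)^d$ such that every learner, feasible or not, has expected total cost at least
\[
NJ^*+\cc\sqrt{ndN/\log N}
\]
in some environment that satisfies Assumptions~\ref{ass:bound}--\ref{ass:curv} and has $\omega=0$.
\end{proposition}

\begin{proof}
The construction is in \ref{app:lower2}.
\end{proof}

\section{Solving the Problem with Unobserved Coefficients}
\label{sec:learning}

Theorems~\ref{thm:select} and~\ref{thm:regret} follow from $0\le J\le\CC$ when $s>1$. We therefore assume $s\le1$.

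\subsection{Expansion of the cost}

For the executed gain $k$, the learner observes $G$ and the three processes
\begin{align*}
dZ^1_t&=2\,dX_t/X_t=2\mu_t(k_t)\,dt+2\sigma_t(k_t)^\top dW_t,\\
dZ^2_t&=d[X]_t/X_t^2=\|\sigma_t(k_t)\|^2dt,\qquad\qquad dZ^3_t=L_t(k_t)\,dt .
\end{align*}
With $Z=Z^1+Z^2$ we have $dM=M\,dZ$.

Give the letters $1,2,3$ the weights $1,2,2$. These are the degrees of the three differentials as polynomials in $k$. A \emph{word} $\alpha=(\alpha_1,\dots,\alpha_l)$ is a possibly empty sequence of letters in which $3$ can occur only in the last position. Let $|\alpha|$ be its total weight. Put $G_\alpha=1$ if $\alpha$ ends in $3$, and $G_\alpha=G$ otherwise. For a bounded $\F_0$-measurable kernel $f$, define the iterated It\^o integral
\[
I_\alpha[f](t)=\int_{0<t_1<\dots<t_l<t}f(t_1,\dots,t_l)\,dZ^{\alpha_1}_{t_1}\cdots dZ^{\alpha_l}_{t_l}.
\]
For the empty word this is the constant $f$. A superscript $\pi$ indicates that the gain is $K^\pi$.

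\begin{lemma}
\label{lem:series}
Let Assumption~\ref{ass:bound} hold and let the gain be $\K$-valued. If $\alpha$ has length $l$ and weight $r$, then
\begin{equation}
\E\big[I_\alpha[f](t)^2\mid\F_0\big]\le\CC^l\,\frac{t^{r-l}}{(r-l)!}\int_{0<t_1<\dots<t_l<t}f^2 .
\label{eq:iterated}
\end{equation}
The realized cost equals $\sum_\alpha I_\alpha[1](T)G_\alpha$. Given $\F_0$, the terms of weight $r$ have total $L^2$ norm at most $\CC^{r+1}/\sqrt{r!}$.
\end{lemma}

\begin{proof}
Condition on $\F_0$ and use induction on $l$. The number $b=r-l$ counts the letters other than $1$. Let $F_u$ be the inner integral with $t_l=u$, and let $\varphi(u)$ be the corresponding integral of $f^2$.

If $\alpha_l=1$, the second moment is at most $\CC\int_0^t\|F_u\|_2^2\,du$, and we use $u^b\le t^b$. Otherwise it is at most
\[
\CC\Big(\int_0^t\|F_u\|_2\,du\Big)^2
\le\CC^l\Big(\int_0^t\Big[\frac{u^{b-1}\varphi(u)}{(b-1)!}\Big]^{1/2}du\Big)^2
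\le\CC^l\,\frac{t^b}{b!}\int_0^t\varphi ,
\]
by the Cauchy--Schwarz inequality. This proves \eqref{eq:iterated}.

The series is obtained by inserting the Picard expansion of $dM=M\,dZ$ into $\int M\,dZ^3+GM_T$. There are at most $3^r$ words of weight $r$, the time simplex has volume $T^l/l!$, and $r!\le2^r\,l!\,(r-l)!$. The last assertion follows.
\end{proof}

Let $r_0$ be the largest integer with $n^{r_0}s\le1$. For a sufficiently large constant $\CC_1$, set
\[
\Sigma=\sum_{0\le r\le r_0}\CC_1^{r+1}\sqrt{n^r/r!},\qquad
\beta=\sum_{r>r_0}\frac{\CC_1^{r+1}}{\sqrt{r!}} .
\]
We will estimate the words of weight at most $r_0$ with noise level $\Sigma$. Dropping the other words causes a bias of at most $\beta$. Comparison with a geometric series gives
\begin{equation}
\Sigma\sqrt s+\beta=\sum_{r\ge0}\frac{\CC_1^{r+1}}{\sqrt{r!}}\min\big\{1,\sqrt{n^rs}\big\}\le\Phi_{\CC}(n,s).
\label{eq:balance}
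\end{equation}
Constant multiples of $\Phi_{\CC}$ can be absorbed into $\CC$.

\subsection{Learning while following a policy}
\label{sec:follow}

Under Assumption~\ref{ass:signal} we may enlarge $\F_0$ so that all the gain paths $K^\pi$ are $\F_0$-measurable. The learner knows these paths at the end of the episode.

Let $p$ be a strictly positive probability vector on $\Pi$. For a word $\alpha$ and times $\mathbf t=(t_1,\dots,t_l)$, consider the span in $L^2(\Pi,p)$ of the functions
\[
\pi\mapsto\prod_{i=1}^lf_i(K^\pi_{t_i}),
\]
where $f_i$ is a polynomial of degree at most the weight of $\alpha_i$. Its dimension is at most $(n+1)^{|\alpha|}$. Let $\mathcal R_{\alpha,\mathbf t}$ be the kernel of the orthogonal projection onto this span. It is bounded by $1/\min p$, and it is measurable in $(\mathbf t,Y)$ by the pseudoinverse formula. For every $f$ in the span,
\begin{equation}
\begin{gathered}
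\sum_\pi p(\pi)\mathcal R_{\alpha,\mathbf t}(\pi',\pi)f(\pi)=f(\pi'),\\
\sum_{\pi,\pi'}p(\pi)p(\pi')\mathcal R_{\alpha,\mathbf t}(\pi',\pi)^2\le(n+1)^{|\alpha|}.
\end{gathered}
\label{eq:kernel}
\end{equation}
The second sum is the rank of the projection. After following $\pi\sim p$, estimate the cost of each $\pi'\in\Pi$ by
\begin{equation}
\hat\ell(\pi')=\sum_{|\alpha|\le r_0}I_\alpha^\pi\big[\mathcal R_{\alpha,\cdot}(\pi',\pi)\big](T)\,G_\alpha .
\label{eq:ellhat}
\end{equation}

Each $dZ_t^{\alpha_i,\pi}$ is a finite sum of monomials in $K_t^\pi$ times differentials that do not depend on $\pi$. The monomials are $\F_0$-measurable and can be moved into the kernel. Linearity and \eqref{eq:kernel} then give
\[
\sum_\pi p(\pi)I_\alpha^\pi\big[\mathcal R_{\alpha,\cdot}(\pi',\pi)\big]=I_\alpha^{\pi'}[1].
\]
Put $\bar\ell(\pi')=\E[\hat\ell(\pi')\mid\F_0]$, where the expectation includes the draw of $\pi$. For large $\CC_1$, Lemma~\ref{lem:series} yields
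\begin{equation}
|\E\bar\ell(\pi')-J(\pi')|\le\beta,\qquad|\bar\ell(\pi')|\le\CC_1\le\Sigma .
\label{eq:bias}
\end{equation}

Let $l$ denote the length of $\alpha$. For a suitable constant $\CC_0$, \eqref{eq:iterated} and Minkowski's inequality show that $\E[\hat\ell(\pi')^2\mid\F_0]\le V(\pi')$, where
\[
V(\pi')^{1/2}=\sum_{|\alpha|\le r_0}\Big(\frac{\CC_0^{|\alpha|+1}}{(|\alpha|-l)!}\int\sum_\pi p(\pi)\mathcal R_{\alpha,\mathbf t}(\pi',\pi)^2\,d\mathbf t\Big)^{1/2}.
\]
The integral is over the time simplex, and $V$ can be computed from $Y$. Minkowski's inequality in $L^2(\Pi,p)$, the rank bound in \eqref{eq:kernel}, and the count in Lemma~\ref{lem:series} give
\begin{equation}
\sum_{\pi'}p(\pi')V(\pi')\le\Sigma^2 .
\label{eq:V}
\end{equation}

\begin{algo}{Exponential weights with iterated-integral estimates}
\label{alg:follow}
\textbf{Input.} The uniform vector $p_1$ on $\Pi$ and $\eta=\sqrt s/\Sigma$.

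\textbf{Learning.} For $m=1,\dots,N$:
\begin{enumerate}
\item Draw $\pi_m\sim p_m$ and follow it for the whole episode.
\item Compute $\hat\ell$ and $V$ with $p=p_m$. Set
\[
x_m(\pi)=\operatorname{clip}\big(\eta\hat\ell(\pi)\big)-\min\{\eta^2V(\pi),2\},
\]
where $\operatorname{clip}$ is the projection onto $[-1,1]$.
\item Set $p_{m+1}(\pi)\propto p_m(\pi)e^{-x_m(\pi)}$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Condition on the earlier episodes. We have $|\operatorname{clip}(y)-y|\le y^2$ and $|\eta\bar\ell|\le1$. Clipping therefore changes the conditional mean of $\eta\hat\ell$ by at most $\min\{\eta^2V,2\}$. Hence, for every policy,
\[
\eta\bar\ell-2\eta^2V\le\E[x_m\mid\F_0]\le\eta\bar\ell,\qquad
\E[x_m^2\mid\F_0]\le6\eta^2V .
\]
Also $x_m\ge-3$, and $e^{-x}\le1-x+2x^2$ for $x\ge-3$. Taking logarithms in $p_{N+1}(\pi)\le1$ gives
\[
\sum_m\Big(\sum_{\pi'}p_m(\pi')x_m(\pi')-x_m(\pi)\Big)\le\log|\Pi|+2\sum_m\sum_{\pi'}p_m(\pi')x_m(\pi')^2 .
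\]
Take expectations and use \eqref{eq:bias} and \eqref{eq:V}. The regret is at most
\[
\eta^{-1}\log|\Pi|+14\eta N\Sigma^2+2N\beta=N\big(15\Sigma\sqrt s+2\beta\big).
\]
Now apply \eqref{eq:balance} and \eqref{eq:root}.
\end{proof}

\subsection{Feasible randomization and policy evaluation}
\label{sec:probe}

For a general signal, the kernels in \eqref{eq:ellhat} can anticipate the noise. Randomizing within the episode allows us to use adapted weights instead.

Let $\rho_0=1/2$ and $\rho_j=1/(2n)$ for $1\le j\le n$. A \emph{probe} draws $j,j'$ independently from $\rho$ and uses the gain $k=(\ee_j+\ee_{j'})/2\in\K$. For a target gain $K\in\K$, set
\[
a(K)=\frac{K_j}{\rho_j}+\frac{K_{j'}}{\rho_{j'}}-1,\qquad
b(K)=\frac{2K_jK_{j'}-K_j\one_{\{j=j'\}}}{\rho_j\rho_{j'}} .
\]

\begin{lemma}
\label{lem:probe}
For a probe, $\E[a(K)f(k)]=f(K)$ if $f$ is affine, and $\E[b(K)f(k)]=f(K)$ if $f$ has degree at most two. Moreover,
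\[
\E\,a(K)^2\le4n,\qquad\E\big(a(K)-a(K')\big)^2\le8n\|K-K'\|^2 .
\]
\end{lemma}

\begin{proof}
For affine $f$, we have $\E[K_j\rho_j^{-1}f(k)]=\frac12(f(K)+\E f(k))$, which gives the first identity. The second is the Lagrange interpolation formula at the vertices and edge midpoints of a simplex. The two second moments equal $2\sum_{j\ge0}K_j^2/\rho_j-1$ and $2\sum_{j\ge0}(K_j-K_j')^2/\rho_j$. Finally, $(K_0-K_0')^2\le n\|K-K'\|^2$.
\end{proof}

Use a grid $(t_i)$ of mesh $h$. The random choice on $[t_i,t_{i+1})$ is made with an independent seed $\zeta_i$, which is added to the filtration at time $t_i$. The symbol $\F_T$ continues to denote the information in the environment alone. For a bounded progressive process $f$ and $t\in[t_i,t_{i+1})$, its \emph{cell mean} $\langle f\rangle_t$ is obtained by integrating out $\zeta_i$.

Call a continuous adapted process $Q$ \emph{regular} if $Q_0$ is deterministic and $\|Q_t-Q_u\|_\gamma=O(|t-u|^{1/2})$ for every finite $\gamma$. Solutions of linear equations with bounded coefficients and deterministic initial values are regular. So are products of regular processes, and their time integrals against bounded processes.

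From now on, $o(1)$ refers to $h\to0$. Such terms, and the bounds just mentioned, may depend on $\kappa,T,n,s$. They are uniform in the environment, the policies and the mixture weights. The learner can thus choose in advance a mesh that makes each $o(1)$ as small as required.

\begin{lemma}[Averaging]
\label{lem:avg}
Let $Q$ be regular and let $f$ be bounded and progressive.
\begin{enumerate}
\item[(i)] $\big\|\E[Q_t(f_t-\langle f\rangle_t)\mid\F_T]\big\|_2=o(1)$.
\item[(ii)] $\big\|\int_0^tQ(f-\langle f\rangle)\,du\big\|_4=o(1)$.
\item[(iii)] Suppose $Q$ solves a linear system driven by $dt$ and $dW$, whose bounded coefficients have cell means that do not depend on the seeds. Let $Q^\circ$ solve the system with these cell means and the same initial value. Then $\|\E[Q_t\mid\F_T]-Q_t^\circ\|_2=o(1)$.
\end{enumerate}
All three estimates are uniform in $t$.
\end{lemma}

\begin{proof}
The variable $Q_{t_i}$ does not depend on $\zeta_i$. Replacing $Q_t$ by $Q_{t_i}$ therefore makes the conditional expectation in (i) zero, at a cost of $O(\sqrt h)$.

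If $F$ is the integral in (ii), then $\E F_t^4=4\E\int_0^tF^3Q(f-\langle f\rangle)\,du$. Part (i) applies to the regular process $F^3Q$.

For (iii), integrate out the seeds by the stochastic Fubini theorem. By (i), $\E[Q_t\mid\F_T]$ solves the equation of $Q^\circ$ with drift and diffusion errors of $L^2$ norm $O(\sqrt h)$. Gronwall's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Use a fresh probe on every cell. Let $\hat I^\pi_\alpha$ be the iterated integral with kernel $1$ of the observed differentials
\[
a(K_t^\pi)\,dZ_t^1,\qquad b(K_t^\pi)\,dZ_t^2,\qquad b(K_t^\pi)\,dZ_t^3 .
\]
Put $\hat\ell(\pi)=\sum_{|\alpha|\le r_0}\hat I_\alpha^\pi(T)G_\alpha$. These finitely many integrals solve a linear system. By Lemma~\ref{lem:probe}, its cell means are the coefficients of the system for $I_\alpha^\pi[1]$. Lemmas~\ref{lem:series} and~\ref{lem:avg}(iii) give
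\[
|\E\hat\ell(\pi)-J(\pi)|\le\beta+o(1).
\]

We claim that $\|\hat I_\alpha^\pi(t)\|_2^2\le(\CC nt)^r/r!+o(1)$ when $|\alpha|=r$. Suppose this holds for $\alpha$, and append one letter. The new drift coefficient has cell mean bounded by $\CC$. By Lemma~\ref{lem:avg}(ii), the squared norm of the drift part is at most
\[
\CC\Big(\int_0^t\|\hat I_\alpha^\pi(u)\|_2\,du\Big)^2+o(1).
\]
For a letter of weight two, the claim follows from
\[
\Big(\int_0^t\sqrt{u^r/r!}\,du\Big)^2\le\frac{4t^{r+2}}{(r+2)!}.
\]
For the letter $1$ there is also a martingale part. By Lemmas~\ref{lem:probe} and~\ref{lem:avg}(i), both parts then have squared norm at most $\CC n\int_0^t\|\hat I_\alpha^\pi(u)\|_2^2\,du+o(1)$. This proves the claim.

Thus $\|\hat\ell(\pi)\|_2\le\Sigma$ for large $\CC_1$ and small $h$. Let $\widehat J(\pi)$ be the average over episodes of $\hat\ell(\pi)$ truncated at $\pm\Sigma/\sqrt s$. Truncation changes the mean by at most $\Sigma\sqrt s$. Bernstein's inequality and a union bound give
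\[
\E\max_\Pi|\widehat J-\E\widehat J|\le\CC\Sigma\sqrt s .
\]
The theorem follows from \eqref{eq:balance}.
\end{proof}

\subsection{Time-weighted policy gradient}
\label{sec:gradient}

Assumptions~\ref{ass:bound} and~\ref{ass:curv} hold in this subsection. For a probability vector $p$ on $\Pi$, write $\nu^p_t=\sum_\pi p(\pi)\nu_t(K_t^\pi)$, and define $\sigma^p$, $L^p$ and $K^p$ in the same way. Let
\[
dZ^p=\nu^p\,dt+2(\sigma^p)^\top dW,\qquad dM^p=M^p\,dZ^p,\qquad M_0^p=1,
\]
and set
\[
\gap(p)=\E\Big[\int_0^TM^pL^p\,dt+GM_T^p\Big]-J^* .
\]
This is the limiting excess cost of drawing a new policy from $p$ on every cell. We identify $\pi$ with its point mass, so $\gap(\pi)=J(\pi)-J^*$.

The function $\gap$ can have spurious local minima even when $\omega=0$. Take a single control, $T=1$, $B=-2$, $R_t=e^{4t}$, and all other coefficients zero. Mixing the gains $1$ and $0$ with weights $y$ and $1-y$ costs $y\int_0^1e^{4(1-y)t}\,dt$. The derivative at $y=1$ is $-1$, although $y=0$ is optimal.

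We avoid this by giving later times more weight. Let $g_t=e^{\lambda t}$, and define
\begin{equation}
\begin{aligned}
dU&=U\,dZ^p+gM^p(dZ^p-dZ^\pi),\qquad U_0=0,\\
\Psi(p,\pi)&=\E\Big[\int_0^T\big(UL^p+gM^p(L^p-L^\pi)\big)\,dt+GU_T\Big].
\end{aligned}
\label{eq:Psi}
\end{equation}
Thus $\Psi(p,\pi)$ is the first-order decrease in cost when the mixture used at time $t$ moves toward $\pi$ at speed $g_t$.

\begin{proposition}[Weighted gradient inequality]
\label{prop:key}
There is $\lambda$, depending only on $\kappa$ and $T$, such that for all $p$ and $\pi$,
\begin{gather}
\Psi(p,\pi)\ge\tfrac14\gap(p)-\CC\gap(\pi),\label{eq:key1}\\
\E\int_0^TM^p\|K^p-K^\pi\|^2\,dt\le\CC\big(\gap(p)+\gap(\pi)\big),\label{eq:key2}\\
\sum_{\pi'}p(\pi')\gap(\pi')\le\CC\gap(p).\label{eq:key3}
\end{gather}
\end{proposition}

\begin{proof}
The proof is given in \ref{app:key}.
\end{proof}

We now estimate $\Psi(p,\cdot)$ from one episode. Fix $\psi\in(0,1/2]$. On cell $i$, use a probe with probability
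\[
\psi_i=\min\big\{\tfrac12,\ \psi(1+\hat M_{t_i})\big\},
\]
where $\hat M$ is defined below. Otherwise follow a policy drawn afresh from $p$. With $E_i$ denoting the probe event, set on this cell
\begin{gather*}
\chi=\frac{1-\one_{E_i}}{1-\psi_i},\qquad
w^1=\frac{g\one_{E_i}}{\psi_i}\big(a(K^p)-a(K^\pi)\big),\\
w^2=\frac{g\one_{E_i}}{\psi_i}\Big(\sum_{\pi'}p(\pi')b(K^{\pi'})-b(K^\pi)\Big).
\end{gather*}
Starting from $\hat M_0=1$ and $\hat U_0=0$, compute from the observations
\begin{equation}
\begin{gathered}
d\hat M=\chi\hat M\,dZ,\qquad
d\hat U=\chi\hat U\,dZ+\hat M(w^1dZ^1+w^2dZ^2),\\
\hat\Psi(\pi)=\int_0^T(\chi\hat U+w^2\hat M)\,dZ^3+G\hat U_T .
\end{gathered}
\label{eq:Psihat}
\end{equation}
The estimate is linear in $(w^1,w^2)$, and therefore $\sum_\pi p(\pi)\hat\Psi(\pi)=0$.

\begin{lemma}
\label{lem:est}
For sufficiently small $h$, the expected cost of this episode is at most $J^*+\gap(p)+\CC\psi$, and
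\begin{gather*}
|\E\hat\Psi(\pi)-\Psi(p,\pi)|\le\psi,\qquad\E\hat\Psi(\pi)^4\le\CC(n/\psi)^2,\\
\E\hat\Psi(\pi)^2\le\CC\,\frac n\psi\big(\gap(p)+\gap(\pi)+\psi\big).
\end{gather*}
\end{lemma}

\begin{proof}
The proof is given in \ref{app:est}.
\end{proof}

\begin{algo}{Time-weighted policy gradient without a critic}
\label{alg:gradient}
\textbf{Input.} The uniform vector $p_1$, $\psi=\sqrt{ns}$, and $\eta=\cc\psi/n$ with $\cc$ sufficiently small. Let $\phi(x)=1+x+x^4$.

\textbf{Learning.} For $m=1,\dots,N$:
\begin{enumerate}
\item Run the episode just described with $p=p_m$, and compute $\hat\Psi_m$ by \eqref{eq:Psihat}.
\item Set $p_{m+1}(\pi)\propto p_m(\pi)\,\phi\big(\eta\hat\Psi_m(\pi)\big)$.
\end{enumerate}
\textbf{Output.} A policy $\hat\pi$ drawn from $N^{-1}\sum_mp_m$.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
If $ns>1/4$, any fixed policy in $\Pi$ satisfies the bounds. Otherwise use Algorithm~\ref{alg:gradient}.

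We have $\phi>1/2$ and $\log\phi(x)\ge x-x^2$ for all real $x$. For $x\ge-1/2$, the latter follows from $\log(1+x)\ge x-x^2$. For $x<-1/2$, it follows from $x-x^2<-3/4<\log\frac12$.

The normalizing constant in the update is $1+\eta^4\sum_{\pi'}p_m(\pi')\hat\Psi_m(\pi')^4$. Taking logarithms in $p_{N+1}(\pi)\le1$ gives
\[
\sum_m\big(\hat\Psi_m(\pi)-\eta\hat\Psi_m(\pi)^2\big)\le\frac{\log|\Pi|}{\eta}+\eta^3\sum_m\sum_{\pi'}p_m(\pi')\hat\Psi_m(\pi')^4 .
\]
Choose $\pi$ with $\gap(\pi)=\omega$, and put $\bar\gap=N^{-1}\sum_m\E\gap(p_m)$. Apply \eqref{eq:key1} and Lemma~\ref{lem:est} conditionally on the earlier episodes. This yields
\[
\tfrac14\bar\gap\le\CC\omega+\psi+\CC\frac{\eta n}{\psi}(\bar\gap+\omega+\psi)+\frac s\eta+\CC\frac{\eta^3n^2}{\psi^2}.
\]
For small $\cc$, the term containing $\bar\gap$ on the right is absorbed on the left. Hence $\bar\gap\le\CC(\omega+\sqrt{ns})$. The total cost bound follows from Lemma~\ref{lem:est}, and the bound for $\hat\pi$ follows from \eqref{eq:key3}.
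\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a scalar state and gains in a simplex, boundedness of the exogenous coefficients is enough to learn the best member of any finite class of signal-driven policies. For fixed $n$ the error is of order $\sqrt{\log|\Pi|/N}$, and for decoupled signals so is the regret per episode. The worst-case sample size for selection is polynomial in each of $n$ and $1/\varepsilon$, but not in both together. Under curvature, accepting a constant factor on the approximation error makes it linear in $n$.

The guarantees are statistical. The algorithms enumerate $\Pi$ and use continuous observations, and the constants grow rapidly with $\kappa$ and $T$, especially in Theorem~\ref{thm:factor}. Three questions are left open. Without Assumption~\ref{ass:signal}, exploring as in Theorem~\ref{thm:select} and then committing gives regret of order $N^{2/3}$ against the best member of $\Pi$, and we do not know the optimal exponent among bounds that are logarithmic in $|\Pi|$. Theorem~\ref{thm:lower} does not cover learners that return a policy outside $\Pi$. Finally, our estimators use relative increments of the state, and we have no analogue for vector states.

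\appendix

\section{Proofs for the policy-gradient results}

\subsection{The Hamiltonian gap}

We use the following existence theorem \citep[Section~5]{ElKarouiEtAl1997}. In a general filtration, a backward equation with square-integrable data and a uniformly Lipschitz driver has a unique square-integrable solution, whose martingale part is an integral against $W$ plus a martingale orthogonal to $W$. Apply it to
\begin{gather*}
dP_t=-\min_{k\in\K}H_t(k)\,dt+\Lambda_t^\top dW_t+dO_t,\qquad P_T=G,\\
H_t(k)=L_t(k)+P_t\nu_t(k)+2\Lambda_t^\top\sigma_t(k),
\end{gather*}
where $O$ is the orthogonal martingale. The driver is Lipschitz by Assumption~\ref{ass:bound}. Put
\[
\Delta_t(k)=H_t(k)-\min_\K H_t\ge0,\qquad\Delta_t^p=\sum_\pi p(\pi)\Delta_t(K_t^\pi).
\]

By It\^o's formula, $MP$ has drift $M(\Delta(k)-L(k))$. Its local martingale part is a martingale, since $\sup M$ has all moments. Thus, for every stopping time $\tau\le T$,
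\begin{equation}
\E\Big[\int_\tau^TML(k)\,dt+GM_T\,\Big|\,\F_\tau\Big]=M_\tau P_\tau+\E\Big[\int_\tau^TM\Delta(k)\,dt\,\Big|\,\F_\tau\Big].
\label{eq:verify}
\end{equation}
Take $k$ to be a measurable minimizer $K^*$ of $H$. This gives $J^*=\E P_0$ and $0\le P\le\CC$. In case (b) of Assumption~\ref{ass:curv} it also gives $P\ge e^{-2\kappa T}/\kappa$.

The same calculation for $M^pP$ and $UP$ yields
\begin{equation}
\begin{gathered}
\gap(p)=\E\int_0^TM^p\Delta^p\,dt,\\
\Psi(p,\pi)=\E\int_0^TgM^p\big[(1+\xi)\Delta^p-\Delta^\pi\big]\,dt,\qquad\xi=\frac{U}{gM^p}.
\end{gathered}
\label{eq:identities}
\end{equation}

The first-order condition at $K^*$ gives
\[
\Delta(k)\ge(k-K^*)^\top(R+PDD^\top)(k-K^*).
\]
For two mixtures $p,p'$, put
\[
z=|\nu^p-\nu^{p'}|+2\|\sigma^p-\sigma^{p'}\|,\qquad\Gamma=\Delta^p+\Delta^{p'} .
\]
If $v=k-k'$, then $\sigma(k)-\sigma(k')=D^\top v$ and $|\nu(k)-\nu(k')|\le2|B^\top v|+2\kappa\|D^\top v\|$. Assumption~\ref{ass:curv} and Jensen's inequality under $p\otimes p'$ therefore give
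\begin{equation}
z^2+\|K^p-K^{p'}\|^2\le\CC\Gamma,\qquad z\le\CC .
\label{eq:z}
\end{equation}

Let $\QQ$ have density $M_T^p\exp(-\int_0^T\nu^p\,dt)$. Then $W^\QQ=W-2\int\sigma^p\,dt$ is a $\QQ$-Brownian motion. For nonnegative adapted $F$, the quantities $\E\int M^pF\,dt$ and $\E^\QQ\int F\,dt$ agree up to a factor $\CC$. We claim that every continuous adapted $F\ge0$ satisfies
\begin{equation}
\E^\QQ\int_0^TF\,\Gamma\,dt\le\CC\,\E^\QQ\sup_tF_t .
\label{eq:carleson}
\end{equation}

To see this, apply It\^o's formula to the bounded process $P^2$ and use $|\min H|\le\CC(1+\|\Lambda\|)$. We obtain
\[
\E\Big[\int_\tau^T\|\Lambda\|^2dt\,\Big|\,\F_\tau\Big]\le\CC+\CC\,\E\Big[\int_\tau^T\|\Lambda\|\,dt\,\Big|\,\F_\tau\Big],
\]
so the left side is at most $\CC$. Since $\Gamma\le\CC(1+\|\Lambda\|)$ and $\sigma^p$ is bounded, the conditional Cauchy--Schwarz inequality gives $\E^\QQ[\int_\tau^T\Gamma\,dt\mid\F_\tau]\le\CC$. Take $\tau$ to be the first time that $F$ exceeds $y$. Then
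\[
\E^\QQ\int_0^T\one_{\{F>y\}}\Gamma\,dt\le\CC\,\QQ(\sup F>y).
\]
Integrating over $y>0$ proves \eqref{eq:carleson}.

\subsection{Proof of Proposition~\ref{prop:key}}
\label{app:key}

\textit{1. Choice of the time weight.} Take $p'=\pi$ and $\lambda\ge2$. The constants in this step do not depend on $\lambda$. By \eqref{eq:Psi},
\[
d\xi=(-\lambda\xi+\nu^p-\nu^\pi)\,dt+2(\sigma^p-\sigma^\pi)^\top dW^\QQ,\qquad\xi_0=0 .
\]
The drift of $g\xi^2$ is at most $g(-\lambda\xi^2+2z|\xi|+z^2)\le g(-\frac\lambda2\xi^2+2z^2)$. By \eqref{eq:z},
\begin{equation}
\E^\QQ\int_0^Tg\xi^2\,dt\le\frac{\CC}{\lambda}\,\E^\QQ\int_0^Tg\,\Gamma\,dt .
\label{eq:xi2}
\end{equation}

Let $F=g\xi^4$. Its drift is at most $g(-3\lambda\xi^4+4z|\xi|^3+6z^2\xi^2)\le\CC g\xi^2$. The quadratic variation of its martingale part is at most $\CC\sup F\int g\xi^2\,dt$. The Burkholder--Davis--Gundy and Young inequalities give
\[
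\E^\QQ\sup F\le\tfrac12\E^\QQ\sup F+\CC\,\E^\QQ\int_0^Tg\xi^2\,dt,
\]
and the left side is finite. Combining this with \eqref{eq:carleson} and \eqref{eq:xi2}, we get
\[
\E\int_0^TgM^p\xi^4\,\Gamma\,dt\le\frac{\CC}{\lambda}\,\E\int_0^TgM^p\,\Gamma\,dt .
\]
Fix $\lambda$ so that $64\CC/\lambda\le1/4$. Since $\xi\ge-\frac14-64\xi^4$, \eqref{eq:identities} implies
\begin{equation}
\begin{aligned}
\Psi(p,\pi)&\ge\E\int_0^TgM^p\big(\tfrac12\Delta^p-\tfrac54\Delta^\pi\big)\,dt\\
&\ge\tfrac12\gap(p)-\tfrac54e^{\lambda T}\,\E\int_0^TM^p\Delta^\pi\,dt .
\end{aligned}
\label{eq:step1}
\end{equation}

\textit{2. Comparison of state weights.} For arbitrary $p,p'$, the process $\ell=\log(M^p/M^{p'})$ satisfies
\[
d\ell=\big(\nu^p-\nu^{p'}+2\|\sigma^p-\sigma^{p'}\|^2\big)\,dt+2(\sigma^p-\sigma^{p'})^\top dW^\QQ .
\]
Hence \eqref{eq:z} gives $\E^\QQ\sup\ell^2\le\CC\,\E^\QQ\int\Gamma\,dt$. Apply \eqref{eq:carleson} with $F=\ell^2$ and use Markov's inequality. For $\theta=e^{-\lambda T}/10$ we obtain a constant $\Theta$, depending only on $\kappa$ and $T$, such that
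\begin{equation}
\E\int_0^TM^p\,\one_{\{M^p>\Theta M^{p'}\}}\,\Gamma\,dt\le\theta\,\E\int_0^TM^p\,\Gamma\,dt .
\label{eq:tail}
\end{equation}
Split each of the next two integrals according to whether $M^p\le\Theta M^{p'}$. Then \eqref{eq:tail} and $\theta\le1/2$ give
\begin{align}
\E\int_0^TM^p\Delta^{p'}dt&\le2\Theta\,\gap(p')+2\theta\,\gap(p),\label{eq:cmp1}\\
\E\int_0^TM^p\,\Gamma\,dt&\le2\Theta\,\E\int_0^TM^{p'}\,\Gamma\,dt .\label{eq:cmp2}
\end{align}

\textit{3. Conclusion.} Inequality \eqref{eq:key1} follows from \eqref{eq:step1} and \eqref{eq:cmp1}. Inequality \eqref{eq:key2} follows from \eqref{eq:z} and \eqref{eq:cmp1}. Finally, \eqref{eq:cmp2} applied to the ordered pair $(\pi,p)$ gives
\[
\gap(\pi)\le2\Theta\,\E\int_0^TM^p(\Delta^\pi+\Delta^p)\,dt .
\]
Averaging over $\pi\sim p$ proves \eqref{eq:key3}. \qed

\subsection{Proof of Lemma~\ref{lem:est}}
\label{app:est}

\textit{1. Means.} The processes $\hat M$, $\hat U$ and the time integral in \eqref{eq:Psihat} solve a linear system with bounded coefficients. The probability $\psi_i$ does not depend on $\zeta_i$. By Lemma~\ref{lem:probe}, it cancels in the cell means, which are exactly the coefficients for $M^p$, $U$ and the time integral in \eqref{eq:Psi}. Lemma~\ref{lem:avg}(iii) gives
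\begin{equation}
\E\hat\Psi(\pi)=\Psi(p,\pi)+o(1),\qquad\big\|\E[\hat M_t\mid\F_T]-M_t^p\big\|_2=o(1).
\label{eq:means}
\end{equation}
Also $\hat M>0$. Since $\chi\le2$, each moment of $\sup\hat M$ is bounded independently of $n$, $\psi$ and $h$.

\textit{2. Cost.} Consider the linear system for the actual squared state $M$ and its accumulated running cost. Its cell means differ from the coefficients for $M^p$ by at most $\CC\psi(1+\hat M_{t_i})$. In the proof of Lemma~\ref{lem:avg}(iii), this adds drift and diffusion errors of $L^2$ norm at most $\CC\psi$. The Gronwall constant for this system depends only on $\kappa$ and $T$. The expected cost is therefore at most $J^*+\gap(p)+\CC\psi+o(1)$.

\textit{3. Reduction to the quadratic variation.} Put $f=2w^1\mu(k)+w^2\|\sigma(k)\|^2$. Its cell mean is $g(\nu^p-\nu^\pi)$, which is bounded by $\CC$. By Lemma~\ref{lem:avg}(ii), the process $F=\int\hat M(f-\langle f\rangle)\,dt$ is $o(1)$ in $L^4$. Moreover,
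\[
d(\hat U-F)=\chi(\hat U-F)\,dZ+\chi F\,dZ+\hat M\langle f\rangle\,dt+2\hat Mw^1\sigma(k)^\top dW .
\]
Lemma~\ref{lem:avg}(ii) also lets us replace $w^2L(k)$ in \eqref{eq:Psihat} by its bounded cell mean. The standard moment estimate for linear equations now gives
\[
\E|\hat\Psi(\pi)|^\gamma\le\CC\,\E\mathcal V_T^{\gamma/2}+o(1)\quad(\gamma=2,4),\qquad
\mathcal V_t=\int_0^t\hat M^2\big(1+(w^1)^2\big)\,du .
\]

\textit{4. Moments.} Lemma~\ref{lem:probe} and the definition of $\psi_i$ give
\[
\langle(w^1)^2\rangle\le\frac{\CC n\|K^p-K^\pi\|^2}{\psi_i},\qquad
\frac{\hat M_{t_i}^2}{\psi_i}\le\frac{\hat M_{t_i}}{\psi}+2\hat M_{t_i}^2 .
\]
Replacing $\hat M_t$ by $\hat M_{t_i}$ changes $\E\mathcal V_T$ by $o(1)$. Since $K^p-K^\pi$ is $\F_T$-measurable, \eqref{eq:means} yields
\[
\E\mathcal V_T\le\frac{\CC n}{\psi}\,\E\int_0^TM^p\|K^p-K^\pi\|^2dt+\CC n+o(1).
\]
The second-moment bound follows from \eqref{eq:key2}.

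Finally, $\psi_i\ge\psi$. Lemma~\ref{lem:avg}(i), applied to $\mathcal V\hat M^2$, gives
\[
\E\mathcal V_T^2=2\,\E\int_0^T\mathcal V\hat M^2\big(1+(w^1)^2\big)\,dt\le\frac{\CC n}{\psi}\big(\E\mathcal V_T^2\big)^{1/2}+o(1).
\]
Thus $\E\mathcal V_T^2\le\CC(n/\psi)^2$ for small $h$. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\textit{1. Environments.} There is no signal. Let $D=I_n$, and let $A,B,C,R,S,q$ vanish. Divide $[0,1]$ into $r$ equal blocks. For $\mathbf b\in\{1,\dots,n\}^r$, the policy $\pi_{\mathbf b}$ uses the gain $\ee_{b_l}$ on block $l$.

Let $\epsilon_{lj}$ be the sign of the increment of $W^j$ over block $l$. Fix $\delta\in(0,1/2]$. In environment $\mathbf a\in\{1,\dots,n\}^r$, the terminal weight takes the values $1$ and $2$, with
\[
\PP(G=1\mid W)=\tfrac12\Big(1+\delta\prod_{l=1}^r\epsilon_{la_l}\Big).
\]
It can be generated from $W$ and an independent uniform variable. Assumptions~\ref{ass:bound}--\ref{ass:curv} hold with $\kappa=2$.

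Under $\pi_{\mathbf b}$, the variable $M_1/e$ is the Girsanov density that gives $W^{b_l}$ drift $2$ on block $l$. Under this measure the blocks are independent. The sign $\epsilon_{la_l}$ has mean zero if $a_l\ne b_l$. Otherwise its mean is
\[
\PP\big(|\mathcal N(0,1)|\le2/\sqrt r\big)\ge\frac1{2\sqrt r}.
\]
Consequently,
\begin{equation}
J(\pi_{\mathbf b})-J(\pi_{\mathbf a})\ge\delta\,(2\sqrt r)^{-r}\qquad\text{for all }\mathbf b\ne\mathbf a .
\label{eq:gap}
\end{equation}

\textit{2. Information in one episode.} Refine the learner's grid to include the block endpoints. Let $\hat k=k/\|k\|$, with $\hat k=\ee_1$ when $k=0$. Reveal to the learner the process $\bar W=\int\hat k^\top dW$, which determines $X$. Let $\mathcal H$ consist of all its data and private randomness just before $G$ is revealed.

Given the data and the choice made at the start of a cell, $\hat k$ is deterministic on that cell. The increments of $W$ there split into the observed part and the independent Gaussian part $(I_n-\hat k\hat k^\top)\,dW$. The latter has no effect on subsequent observations before $G$. Hence, given $\mathcal H$, the increments of $W$ over different blocks are independent. The increment of $W^j$ over block $l$ has law $\mathcal N(y_{lj},1/r-f_{lj})$, where
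\[
y_{lj}=\int_{\text{block }l}\hat k_j\,d\bar W,\qquad f_{lj}=\int_{\text{block }l}\hat k_j^2\,dt .
\]

Put $v_{lj}=\E[\epsilon_{lj}\mid\mathcal H]$, which is known at the end of block $l$. Since $\sum_jf_{lj}=1/r$, at most one $j$ has $f_{lj}>1/(2r)$. Every other $j$ satisfies $v_{lj}^2\le2ry_{lj}^2$. By the It\^o isometry, $\sum_jy_{lj}^2$ has mean $1/r$ given the data at the start of the block. The corresponding conditional mean of $\sum_jv_{lj}^2$ is thus at most $3$. Successive conditioning gives
\begin{equation}
\sum_{\mathbf a}\E\Big(\E\Big[\prod_l\epsilon_{la_l}\,\Big|\,\mathcal H\Big]\Big)^2=\E\prod_l\sum_jv_{lj}^2\le3^r .
\label{eq:bessel}
\end{equation}

\textit{3. Testing.} Let $\PP_{\mathbf a}$ be the law of all the data in environment $\mathbf a$, and let $\PP_0$ be their law when $\delta=0$. Given the past, these laws differ only in the distribution of $G$. The relative entropy of a fair coin with respect to a coin with success probability $(1+x)/2$ is $-\frac12\log(1-x^2)$, which is at most $x^2$ for $|x|\le1/2$. The chain rule and \eqref{eq:bessel} give
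\[
n^{-r}\sum_{\mathbf a}\mathrm{KL}(\PP_0\,\|\,\PP_{\mathbf a})\le N\delta^23^rn^{-r}.
\]
Take $\delta=\frac14\,3^{-r/2}\min\{1,\sqrt{n^r/N}\}$. Pinsker's inequality yields
\[
n^{-r}\sum_{\mathbf a}\PP_{\mathbf a}(\hat\pi=\pi_{\mathbf a})\le n^{-r}+\tfrac14\le\tfrac34 .
\]
In some environment the learner therefore errs with probability at least $1/4$. The theorem follows from \eqref{eq:gap} and $r^r\le e^rr!$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower2}

\textit{1. Environments.} Set
\[
\varsigma^2=\frac1{32\log(4N)},\qquad\delta^4=\frac{nd\varsigma^2}{N}\le1 .
\]
The signal $Y$ is uniform on $\{1,\dots,d\}$ and is revealed at time zero. For $\mathbf a\in\{0,\dots,n\}^d$, take a scalar Brownian motion and
\begin{gather*}
A=-\varsigma^2/2,\qquad B=-\delta\,\ee_{a_Y},\qquad C=\varsigma,\qquad D=0,\\
R=I_n,\qquad S=0,\qquad q=0,\qquad G=1 .
\end{gather*}
The three assumptions hold with $\kappa=2$. Let $P_t=(1+\|B\|^2(1-t))^{-1}\in[\frac12,1]$, and let $\Pi$ consist of the $(n+1)^d$ gains $K^*=-PB$.

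For any gain, put $\tilde M_t=\exp(2\int_0^tB^\top k\,du)$. Differentiating $P\tilde M$ gives the pathwise identity
\[
\int_0^1\tilde M\|k\|^2dt+\tilde M_1=P_0+\int_0^1\tilde M\|k-K^*\|^2dt .
\]
The ratio $M_t/\tilde M_t=\exp(2\varsigma W_t-2\varsigma^2t)$ is a martingale. Multiply the identity by its terminal value and take expectations. The excess cost of an episode is $\E\int M\|k-K^*\|^2dt$. In particular, $\omega=0$.

\textit{2. One value of the signal.} Draw the coordinates of $\mathbf a$ independently, with probability $1/2$ for $0$ and $1/(2n)$ for each other value. Condition on all signals, and fix a value $y$ that occurs in $N'\in[N/(2d),2N/d]$ episodes. The other episodes can be simulated without knowing $a_y$, so they amount to private randomness. Concatenate the $N'$ episodes into the interval $[0,N']$, and write $\PP_j$ for the law under $a_y=j$.

Stop when $M$ first reaches $1/2$, or when $\int\|k\|^2dt$ first reaches $\delta^2N'/16$, or at time $N'$. Let $E$ be the event that neither threshold is reached. Under $\PP_0$, reaching $M=1/2$ within an episode requires $\inf W\le-1/(4\varsigma)$. This has probability at most $e^{-1/(32\varsigma^2)}=1/(4N)$. There are now two cases.

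First, suppose that the second threshold causes the stop with $\PP_0$-probability at least $1/4$. Since $K^*=0$ under $\PP_0$, the expected excess cost under $\PP_0$ is at least $\delta^2N'/128$.

Otherwise $\PP_0(E)\ge1/2$. By Girsanov's theorem, the stopped laws satisfy
\[
\frac1n\sum_{j=1}^n\mathrm{KL}(\PP_0\,\|\,\PP_j)\le\frac{\delta^2}{2n\varsigma^2}\cdot\frac{\delta^2N'}{16}\le\frac1{16}.
\]
Pinsker's inequality gives $n^{-1}\sum_j\PP_j(E)\ge1/4$. For $j\ge1$ we have $\|K^*\|\ge\delta/2$. On $E$, the triangle inequality in $L^2[0,N']$ then gives $\int M\|k-K^*\|^2dt\ge\delta^2N'/32$.

In both cases, the excess cost averaged over $a_y$ is at least $\delta^2N'/256$.

\textit{3. Summation.} By Chebyshev's inequality and $N\ge8d$, each $y$ has $N'$ in the required range with probability at least $1/2$. The total excess cost, averaged over $\mathbf a$, is therefore at least
\[
\cc\,\delta^2N=\cc\,\varsigma\sqrt{ndN}.
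\]
Some environment attains at least this average. \qed

\end{document}
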